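\documentclass[letterpaper,conference,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Ccut}{C_{\mathrm{cut}}}
\newcommand{\Rint}{R_{\mathrm{int}}}

\begin{document}

\title{A converse for product-output quantum relay channels with classical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback achieves the cutset bound on every classical discrete memoryless relay channel. We show that this can fail for quantum outputs, even when the Relay and Destination receive unentangled pure states that are jointly orthogonal. We study channels with product outputs and a separate noiseless classical link from the Relay to the Destination, with unlimited classical feedback and no shared entanglement. For these we prove a single-letter strong converse bound, valid for any number of rounds of feedback. Suppose the signals form an orthonormal product basis and the link rate is at least the logarithm of the Relay's dimension. Then the cutset bound is achievable if and only if one signal can be identified by local operations and classical communication (LOCC). For an explicit product basis of $\mathbb{C}^d\otimes\mathbb{C}^d$, the cutset bound is $2\log d$ while the feedback capacity is $\frac32\log d+O(\log\log d)$. We also prove perfect parallel repetition for LOCC identification of tile bases, which include the nine domino states.
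\end{abstract}

\section{Introduction}

Imagine that a Relay and a Destination both overhear a Source, and that neither hears enough to decode. If their observations are classical, feedback removes the difficulty. The Destination passes a copy of its observation to the Relay. The Relay decodes from the two observations together and then supplies the information that the Destination lacks. Cover and El Gamal proved that this strategy achieves the cutset bound on every discrete memoryless relay channel \cite[Theorem~3]{CEG}.

Savov, Wilde and Vu introduced relay channels with quantum outputs and proved a partial decode-forward inner bound for them \cite{SWV}. Later work established the cutset bound \cite{DGHW} and treated cooperating decoders \cite{PDB} and quantum inputs \cite{Pereg}. The feedback strategy above does not carry over, because a quantum output cannot be copied onto a classical link. The Relay and Destination can combine their outputs only by local operations and classical communication (LOCC).

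For entangled outputs this is a familiar obstacle. LOCC identifies one of $M$ maximally entangled states of local dimension $d$ with probability at most $d/M$ \cite{Nathanson}, and this bound applies directly to codewords. The harder case is that of \emph{product} outputs, the quantum counterpart of independent noise at the two receivers.

Peres and Wootters asked whether product states can require a joint measurement \cite{PW}. Bennett \emph{et al.}\ found an orthonormal product basis, the nine domino states, for which every LOCC measurement on one signal loses at least $5\times10^{-6}$ bits \cite{domino}. Childs \emph{et al.}\ bounded the error probability below by $1.9\times10^{-8}$ \cite{CLMO}; see \cite{Cohen} for later bounds. The product bases that are locally distinguishable from one copy are characterized in \cite{DeRinaldis,KKB}.

These results do not bound a capacity. A single-copy obstruction can disappear when many signals are measured collectively \cite{AK}. Moreover, the redundancy of a code acts as side information, and a little side information can unlock a lot of accessible information \cite{locking}. Nor does it help to relax LOCC to separable measurements, since a separable measurement identifies a product basis perfectly.

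In this paper, we prove an outer bound that covers all codes and any number of rounds of classical discussion. It shows that coding cannot remove the loss for any locally indistinguishable product basis, and that the loss can approach a quarter of the cutset bound. To our knowledge, this is the first separation between the capacities of unrestricted LOCC decoding and separable decoding.

The proof replaces the decoder by a classical protocol and shows that the value of the best such protocol is multiplicative. It uses three known tools: the duality between functional and entropy inequalities \cite{CCE}, the Csisz\'ar sum identity \cite{CK}, and the use of separately convex functions to control protocols of unbounded length \cite{AH,MI}.

Section~\ref{sec:results} contains the model and the theorems, and Section~\ref{sec:prelim} collects background. We prove the outer bound in Section~\ref{sec:converse} and evaluate it in Section~\ref{sec:eval}. Section~\ref{sec:discussion} describes what remains open.

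\section{Results}
\label{sec:results}

We consider relay channels with finite input alphabets and outputs
\begin{equation}
\rho_{x,x_1}=\sigma_x^{B_1}\otimes\tau_x^{B}\otimes\proj{x_1}.
\label{eq:channel}
\end{equation}
The Relay receives $B_1$, of dimension $d_1$. The Destination receives $B$, of dimension $d_2$, together with the Relay's input $x_1$. We put $N=d_1d_2$ and call $\sigma_x\otimes\tau_x$ a \emph{signal}. Writing $R_0=\log|\mathcal{X}_1|$ for the link rate, the cutset bound is
\[
\Ccut=\max_{p(x)}\min\{I(X;BB_1),\ I(X;B)+R_0\}.
\]

\begin{definition}
In an $(n,M)$ feedback code, the Source sends one of $M$ equally likely messages in $n$ channel uses. The Relay and Destination have unlimited quantum memories and share no entanglement. Between channel uses and at the end, each may apply any finite-outcome instruments to what it holds. The Destination may report its outcomes to both other nodes, and the Relay may report its outcomes to the Source. Every action of a node may depend on all the classical data it has. The feedback capacity $\Cfb$ is the supremum of the rates $\frac1n\log M$ achievable with vanishing average error.
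\end{definition}

To state the bound, fix any finite POVMs $\{\Lambda_y\}$ on $B_1$ and $\{\Gamma_z\}$ on $B$, and define
\begin{align*}
\lambda(y)&=\Tr\Lambda_y, & W_x(y)&=\Tr[\Lambda_y\sigma_x],\\
\gamma(z)&=\Tr\Gamma_z, & W'_x(z)&=\Tr[\Gamma_z\tau_x].
\end{align*}
A \emph{classical tree} is a finite rooted tree whose nodes carry pairs $(\alpha,\beta)$ of nonnegative vectors, with $(\lambda,\gamma)$ at the root. At a Relay node, the children keep $\beta$ and their first vectors sum to $\alpha$. At a Destination node, they keep $\alpha$ and their second vectors sum to $\beta$. Put
\[
F(\alpha,W)=\Big(\sum_y\sqrt{\alpha(y)W(y)}\Big)^2
\]
and
\begin{equation}
V=\sup_{\text{trees}}\ \sum_{\text{leaves}}\max_x F(\alpha,W_x)\,F(\beta,W'_x).
\label{eq:V}
\end{equation}
We call the sum the \emph{value} of the tree. The quantity $V$ involves one use of the channel, though trees of any depth are allowed.

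\begin{theorem}[Outer bound with feedback]
\label{thm:main}
For every channel \eqref{eq:channel}, every link rate and every choice of the two POVMs, an $(n,M)$ feedback code decodes correctly with probability at most $V^n/M$. In particular,
\[
\Cfb\le\log V\le\log N .
\]
\end{theorem}

The matching strategy is an interactive form of partial decode-forward, in which the two receivers take turns decoding layers of the message. Its rate is
\[
\Rint=\sup\Big[\sum_{t\text{ odd}}\!I(U_t;B_1|U^{t-1})+\!\sum_{t\text{ even}}\!I(U_t;B|U^{t-1})\Big],
\]
where the supremum is over $T$ and finitely supported distributions $p(u_1,\ldots,u_T,x)$. Two layers with $U_2=X$ give the message splitting of \cite{SWV}.

\begin{theorem}[When feedback reaches the cutset bound]
\label{thm:when}
Suppose that the signals are pure, that their average under some input distribution is $I/N$, and that $R_0\ge\log d_1$. Then $\Ccut=\log N$, and:
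\begin{enumerate}
\item[(a)] $\Cfb=\Ccut$ if and only if $\Rint=\log N$.
\item[(b)] If the signals form an orthonormal basis, then $\Cfb=\Ccut$ if and only if one signal can be identified with certainty by LOCC.
\end{enumerate}
\end{theorem}

A \emph{tile basis} is specified by a partition of the $d_1\times d_2$ grid into rectangles $S\times S'$. Each rectangle contributes all products of a Fourier basis vector of $\mathbb{C}^{S}$ with one of $\mathbb{C}^{S'}$. The domino states come from the five tiles
\begin{gather*}
\{0\}\times\{0,1\},\quad \{0,1\}\times\{2\},\quad \{2\}\times\{1,2\},\\
\{1,2\}\times\{0\},\quad \{1\}\times\{1\}.
\end{gather*}
Let $P_n$ be the supremum, over collective LOCC measurements, of the probability of identifying all of $n$ independent, uniformly chosen signals.

\begin{theorem}[Perfect parallel repetition]
\label{thm:tile}
For every tile basis, $P_n=P_1^{\,n}$ and $\Cfb\le\log(NP_1)$. For the domino states, $P_1\le(9+\sqrt{80})/18<0.997$, and so $\Cfb<3.166<\log 9$.
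\end{theorem}

The loss can be much larger. Let $q\ge4$ be a power of two, and put $k=q/2$ and $d=kq$. Split the field $\mathbb{F}_q$ into two halves $\mathcal{A}$ and $\mathcal{A}'$. Index the Relay's coordinates by the points of $\mathcal{A}\times\mathbb{F}_q$ and the Destination's by those of $\mathcal{A}'\times\mathbb{F}_q$. A non-vertical line $L$ in $\mathbb{F}_q^2$ meets these two sets in $k$-point sets $S_L$ and $S'_L$. A Relay point and a Destination point lie on exactly one such line, so the rectangles $S_L\times S'_L$ partition the $d\times d$ grid. We call the resulting tile basis the \emph{line basis}.

\begin{theorem}[A constant-factor gap]
\label{thm:line}
For the line basis, with $k=\sqrt{d/2}$,
\[
\frac1k\le P_1\le\frac{256\ln d}{k}.
\]
If $R_0\ge\log d$, then $\Ccut=2\log d$, whereas
\[
0\le\Cfb-\Big(\frac32\log d+\frac12\Big)\le\log(256\ln d).
\]
The lower bound on $\Cfb$ is achieved without feedback.
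\end{theorem}

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Quantum systems}

All channel outputs are finite-dimensional. Entropies and $\log$ are in bits, and $s_+=\max\{s,0\}$. We write $\sigma_{x^n}$ and $\tau_{x^n}$ for the tensor-product outputs of a codeword.

\begin{lemma}
\label{lem:fid}
For an operator $a\ge0$, a state $\sigma$ and a POVM $\{\Lambda_y\}$,
\[
\Tr[a\sigma]\le\Big(\sum_y\sqrt{\Tr[a\Lambda_y]\,\Tr[\sigma\Lambda_y]}\Big)^2 .
\]
\end{lemma}
\begin{IEEEproof}
We have $\Tr[a\sigma]=\|\sqrt a\sqrt\sigma\|_2^2\le\|\sqrt a\sqrt\sigma\|_1^2$. The last quantity is the fidelity, which cannot decrease under a measurement \cite{FC}.
\end{IEEEproof}

\medskip
\subsubsection{Local decoding}

An \emph{operator tree} is defined like a classical tree, except that its labels are positive operators $(a,b)$ on $B_1^n$ and $B^n$, with $(I,I)$ at the root. Every finite LOCC protocol gives such a tree. Its nodes are the partial transcripts $\pi$, and $a_\pi$ and $b_\pi$ are the effects of the local operations performed along $\pi$. Define
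\[
G_n=\sup_{\text{trees}}\ \sum_{\text{leaves }\pi}\max_{x^n}\Tr[a_\pi\sigma_{x^n}]\,\Tr[b_\pi\tau_{x^n}].
\]
Then $P_n\le G_n/|\mathcal{X}|^n$.

\begin{lemma}
\label{lem:code}
An $(n,M)$ feedback code decodes correctly with probability at most $G_n/M$.
\end{lemma}
\begin{IEEEproof}
Fix any randomness of the Source at its best value. Let $\pi$ list all outcomes obtained by the Relay and Destination, including the link symbols and the final decision $\hat m(\pi)$. Their instruments define an operator tree, in which the $i$th pair of outputs is untouched before time $i$.

The input $x_i$ is determined by the message $m$ and the part of $\pi$ produced before time $i$. Hence
\[
\Pr(\pi|m)=\Tr[a_\pi\sigma_{x^n(m,\pi)}]\,\Tr[b_\pi\tau_{x^n(m,\pi)}].
\]
The success probability is $\frac1M\sum_\pi\Pr(\pi|\hat m(\pi))\le G_n/M$.
\end{IEEEproof}

\medskip
\subsubsection{Posterior martingales}

By inserting nodes with one child, we may assume that all leaves of a tree have the same depth $T$, that odd steps belong to the Relay, and that even steps belong to the Destination.

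Descend a classical tree at random, so that the node $(\alpha,\beta)$ is visited with probability $\|\alpha\|_1\|\beta\|_1/N$. Let $p_t=\alpha/\|\alpha\|_1$ and $r_t=\beta/\|\beta\|_1$ be the normalized labels at depth $t$. Both are martingales, and \emph{only one of them moves at each step}. The value of the tree is $N\,\EE f(p_T,r_T)$, where
\begin{equation}
f(p,r)=\max_xF(p,W_x)\,F(r,W'_x)\le1 .
\label{eq:f}
\end{equation}
This shows that $V\le N$. We will also use the following fact, which follows from Jensen's inequality at each step. If $\Psi(p,r)$ is convex in each argument separately, then $\Psi(p_t,r_t)$ is a submartingale.

\section{Converse proof}
\label{sec:converse}

Let $V_n$ be the quantity \eqref{eq:V} for $n$ channel uses and the $n$-fold product POVMs. By Lemma~\ref{lem:code}, Theorem~\ref{thm:main} follows from two claims:
\begin{itemize}
\item Quantum decoders are bounded by classical trees: $G_n\le V_n$.
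\item Classical trees gain nothing from blocks: $V_n\le V^n$.
\end{itemize}

\medskip
\textbf{From operators to vectors}.
Given an operator tree, replace $a_\pi$ by the vector
\[
\alpha_\pi(y^n)=\Tr[a_\pi(\Lambda_{y_1}\otimes\cdots\otimes\Lambda_{y_n})],
\]
and replace $b_\pi$ in the same way. These maps are linear and positive, so the result is a classical tree with root $(\lambda^{\otimes n},\gamma^{\otimes n})$. Applying Lemma~\ref{lem:fid} to both factors at every leaf gives $G_n\le V_n$.

\medskip
\textbf{An entropic formula}.
Let $\mu$ be any finitely supported distribution of $(U^T,X,Y,Z)$ in which $X$ is a function of $U^T$. We impose no Markov conditions, and $Y$ and $Z$ need not follow the channels $W$ and $W'$. Define
\begin{align*}
J(\mu)={}&\sum_{t\text{ odd}}I(U_t;Y|U^{t-1})+\sum_{t\text{ even}}I(U_t;Z|U^{t-1})\\
&+2H(Y|U^T)+\EE\log[\lambda(Y)W_X(Y)]\\
&+2H(Z|U^T)+\EE\log[\gamma(Z)W'_X(Z)].
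\end{align*}

\begin{lemma}
\label{lem:var}
Every such $\mu$ satisfies $J(\mu)\le\log V$. Conversely, for every classical tree of value $v>0$, there is a $\mu$ with $J(\mu)\ge\log v$ under which $Y$ and $Z$ are independent given $U^T$.
\end{lemma}
\begin{IEEEproof}
A classical tree can be described by stochastic kernels $\kappa_t$, through
\begin{align*}
\alpha_{u^T}(y)&=\lambda(y)\prod_{t\text{ odd}}\kappa_t(u_t|u^{t-1},y),\\
\beta_{u^T}(z)&=\gamma(z)\prod_{t\text{ even}}\kappa_t(u_t|u^{t-1},z),
\end{align*}
and any such kernels define a tree. Take a tree of value $v$, and a distribution $\mu$ in which $U^T$ ranges over its leaves.

Recall that $\log\sum_jw_j\ge\EE\log w_K+H(K)$ for any random index $K$, with equality when the law of $K$ is proportional to $w$. Apply this first to the sum over leaves and then to the sum inside each $F$. We obtain
\begin{align}
\log v\ge{}& H(U^T)+2H(Y|U^T)+2H(Z|U^T)\nonumber\\
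&+\EE\log[\alpha_{U^T}(Y)W_X(Y)]\nonumber\\
&+\EE\log[\beta_{U^T}(Z)W'_X(Z)].
\label{eq:gibbs}
\end{align}
For odd $t$, nonnegativity of relative entropy gives
\begin{equation}
\EE\log\kappa_t(U_t|U^{t-1},Y)\le-H(U_t|U^{t-1}Y),
\label{eq:kernel}
\end{equation}
and the same holds with $Z$ for even $t$. Since $H(U^T)=\sum_tH(U_t|U^{t-1})$, the right side of \eqref{eq:gibbs} is at most $J(\mu)$. It equals $J(\mu)$ when every instance of \eqref{eq:kernel} is tight.

For the first claim, start from $\mu$. Let $\kappa_t$ be the conditional law of $U_t$ given $(U^{t-1},Y)$ for odd $t$, and given $(U^{t-1},Z)$ for even $t$, chosen arbitrarily on null events. Then \eqref{eq:kernel} is tight, and $J(\mu)\le\log v\le\log V$.

For the second claim, start from the tree. Choose a leaf $U^T$ with probability proportional to its contribution to $v$, and let $X$ be its maximizing letter. Given the leaf, draw $Y$ and $Z$ independently, with probabilities proportional to $\sqrt{\alpha W_X}$ and $\sqrt{\beta W'_X}$. Then \eqref{eq:gibbs} is tight, and $\log v\le J(\mu)$.
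\end{IEEEproof}

\medskip
\textbf{Reduction to one letter}.
Take an $n$-letter classical tree of value $v>0$. Lemma~\ref{lem:var}, applied to the $n$-fold channel, gives a distribution $\mu$ of $(U^T,X^n,Y^n,Z^n)$ with $\log v\le J(\mu)$. Under $\mu$, the strings $Y^n$ and $Z^n$ are independent given $U^T$.

Put $A_i=(Y^{i-1},Z_{i+1}^n)$. For $0\le t\le T$, the Csisz\'ar sum identity \cite{CK} states that the following two sums are equal:
\begin{align*}
c_t&\equiv\sum_iI(Y_i;Z_{i+1}^n|Y^{i-1}U^t)\\
&=\sum_iI(Z_i;Y^{i-1}|Z_{i+1}^nU^t).
\end{align*}
The chain rule therefore gives the \emph{same} correction term for both receivers:
\begin{equation}
\begin{aligned}
H(Y^n|U^t)&=\sum_iH(Y_i|A_iU^t)+c_t,\\
H(Z^n|U^t)&=\sum_iH(Z_i|A_iU^t)+c_t.
\end{aligned}
\label{eq:chain}
\end{equation}
Taking differences,
\[
I(U_t;Y^n|U^{t-1})=\sum_iI(U_t;Y_i|A_iU^{t-1})+c_{t-1}-c_t,
\]
and likewise for $Z^n$. Each step $t$ appears in $J(\mu)$ exactly once, so the corrections telescope to $c_0-c_T$, however many rounds there are.

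Conditional independence gives $c_T=0$. By \eqref{eq:chain}, the two final entropies in $J(\mu)$ then split exactly over the letters. So do the two expected logarithms, because $\lambda^{\otimes n}$, $\gamma^{\otimes n}$ and the channels are products. Only $c_0$ remains, and
\[
c_0\le\sum_iI(A_i;Y_i).
\]

We absorb this term by making $A_i$ part of the Relay's first message. Let $\mu_i$ be the joint law of $(X_i,Y_i,Z_i)$ and the messages
\[
(A_i,U_1),\ U_2,\ \ldots,\ U_T .
\]
The first term of $J(\mu_i)$ is $I(A_i;Y_i)+I(U_1;Y_i|A_i)$. All its other terms are the $i$th summands found above. Since the first claim of Lemma~\ref{lem:var} requires no Markov conditions, it applies to $\mu_i$, and
\[
\log v\le J(\mu)\le\sum_iJ(\mu_i)\le n\log V .
\]
Thus $V_n\le V^n$, which completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Evaluating the bound}
\label{sec:eval}

We prove Theorems~\ref{thm:tile} and~\ref{thm:line} and part (b) of Theorem~\ref{thm:when} here. The achievability of $\Rint$ and part (a) are in the Appendix.

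\medskip
\textbf{Tile bases}.
Take both POVMs to be the standard basis measurements. A leaf then contributes
\begin{equation}
\max_{S\times S'}\frac{\big(\sum_{y\in S}\sqrt{\alpha(y)}\big)^2\big(\sum_{z\in S'}\sqrt{\beta(z)}\big)^2}{|S|\,|S'|}.
\label{eq:tile}
\end{equation}
We show that LOCC attains this value. The receivers run the classical tree with diagonal Kraus operators whose entries are $\sqrt{\kappa_t}$. On reaching a leaf, they have applied $\operatorname{diag}\sqrt\alpha\otimes\operatorname{diag}\sqrt\beta$. They then measure in the Fourier bases of the maximizing tile, completed arbitrarily, and guess the signal they observe.

Each of the $|S|$ Fourier vectors $\phi$ on $S$ satisfies
\[
\langle\phi|\operatorname{diag}\sqrt\alpha\,|\phi\rangle=\frac1{|S|}\sum_{y\in S}\sqrt{\alpha(y)} .
\]
Hence the probability of reaching the leaf and guessing correctly, summed over the signals in the tile, is exactly \eqref{eq:tile}. It follows that $P_1\ge V/N$. Therefore
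\[
P_1^{\,n}\le P_n\le G_n/N^n\le(V/N)^n\le P_1^{\,n},
\]
where the first inequality comes from measuring the signals one at a time. So $P_n=P_1^{\,n}$ and $V=NP_1$.

\medskip
\textbf{The domino states}.
The function
\[
\Psi(p,r)=(1-2p(1))_+\,(1-2r(1))_+
\]
is separately convex and equals $1/9$ at the root. Hence $\EE\Psi(p_T,r_T)\ge1/9$. We claim that
\begin{equation}
f\le\tfrac12\big(1+\sqrt{1-\Psi^2}\big).
\label{eq:domino}
\end{equation}
This is trivial when $\Psi=0$. Otherwise $p(1)$ and $r(1)$ are both at most $(1-\Psi)/2$, so the central tile contributes at most $1/4$. Every other tile has a side of size two that contains the index $1$. If $w$ is the posterior weight of that index, the tile contributes at most
\[
\tfrac12\big(\sqrt w+\sqrt{1-w}\big)^2=\tfrac12\big(1+\sqrt{1-(1-2w)^2}\big).
\]
This proves \eqref{eq:domino}. Its right side is concave and decreasing in $\Psi$, so $P_1\le\frac12(1+\sqrt{80/81})$. Theorem~\ref{thm:tile} follows. \hfill$\blacksquare$

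\medskip
\textbf{The line basis}.
For the lower bounds, the Source uses the $q^2k=d^2/k$ signals whose Relay factor is the uniform superposition on some $S_L$. The Relay measures in the standard basis and forwards the resulting point, using $\log d$ bits. The lines through that point have disjoint sets $S'_L$. The remaining candidates are therefore orthogonal at the Destination, which decodes without error. This gives $P_1\ge1/k$ and the rate $\log(d^2/k)=\frac32\log d+\frac12$.

For the upper bounds, fix a classical tree and define
\[
s_L(t)=\sum_{y\in S_L}\sqrt{p_t(y)},\qquad s'_L(t)=\sum_{z\in S'_L}\sqrt{r_t(z)} .
\]
Then $k^2f=\max_L(s_Ls'_L)^2$, and $s_L(0)^2=s'_L(0)^2=1/2$. The idea is that one receiver has to favour a line before the other does, and that it can favour only a few lines.

\paragraph{Few lines are large at once}
Two lines share at most one point. The Gram matrix of the indicator vectors of the sets $S_L$ thus has diagonal entries $k$ and other entries in $\{0,1\}$. For any family $\mathcal{L}$ of lines and any real vector $w$, it follows that
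\begin{equation}
\sum_{L\in\mathcal{L}}\Big(\sum_{y\in S_L}w(y)\Big)^2\le(k+|\mathcal{L}|)\,\|w\|_2^2 .
\label{eq:gram}
\end{equation}
Taking $w=\sqrt{p_t}$ shows that at most $k$ lines have $s_L(t)>\sqrt2$.

\paragraph{The first crossing}
Let $\theta_L$ be the first time at which $s_L$ or $s'_L$ exceeds $2\sqrt2$, and put $\theta_L=T$ if this never happens. Write $h(s)=(s-\sqrt2)_+^2$.

At a crossing, only one of the two quantities has moved. Suppose it is $s_L$. Then $(s'_L)^2\le8$ and $s_L^2\le4h(s_L)$, so $(s_Ls'_L)^2\le32h(s_L)$.

The function $(s_Ls'_L)^2$ is separately concave in $(p,r)$. Its conditional expectation therefore cannot increase after the crossing. A line that never crosses has $(s_Ls'_L)^2\le64$. Bounding the maximum over the lines that cross by their sum, we obtain
\begin{equation}
k^2\,\EE f\le64+32\sum_L\EE\big[h(s_L(\theta_L))+h(s'_L(\theta_L))\big].
\label{eq:cross}
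\end{equation}

\paragraph{The total size of the crossings}
Let $\Delta_{L,t}=s_L(t)-s_L(t-1)$. Let $\mathcal{L}_t$ be the family of lines for which $s_L(t-1)$ or $s_L(t)$ exceeds $\sqrt2$, so that $|\mathcal{L}_t|\le2k$. Taylor's theorem gives
\begin{align*}
h(s_L(t))\le{}& h(s_L(t-1))+h'(s_L(t-1))\,\Delta_{L,t}\\
&+\Delta_{L,t}^2\,\ind\{L\in\mathcal{L}_t\}.
\end{align*}
The linear term has nonpositive conditional mean, because $h'\ge0$ and $s_L$ is concave in $p$. Sum over $t\le\theta_L$ and over $L$, and use \eqref{eq:gram}:
\begin{align*}
\sum_L\EE h(s_L(\theta_L))&\le3k\sum_t\EE\big\|\sqrt{p_t}-\sqrt{p_{t-1}}\big\|_2^2\\
&\le3k\sum_t\EE\sum_yp_t(y)\ln\frac{p_t(y)}{p_{t-1}(y)}\\
&\le3k\ln d .
\end{align*}
The second line bounds the squared Hellinger distance by the relative entropy. For the third, the martingale property turns each expected relative entropy into an expected decrease of entropy, and these decreases sum to at most $\ln d$.

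The same bound holds for $s'_L$. By \eqref{eq:cross},
\[
\EE f\le\frac{64}{k^2}+\frac{192\ln d}{k}\le\frac{256\ln d}{k}.
\]
Since $P_1=V/N$, this proves the upper bound on $P_1$, and Theorem~\ref{thm:tile} gives the one on $\Cfb$. The uniform input gives $\Ccut=2\log d$. This completes the proof of Theorem~\ref{thm:line}. \hfill$\blacksquare$

\medskip
\textbf{Arbitrary product bases}.
We now take each POVM to be \emph{informationally complete}, with elements that form a basis of the Hermitian operators. A probability vector $p$ then corresponds to a unique Hermitian operator $a$ with $p(y)=\Tr[a\Lambda_y]$. This operator has unit trace but need not be positive. Similarly, $r$ corresponds to an operator $b$. The root corresponds to $(I/d_1,I/d_2)$, and $(W_x,W'_x)$ corresponds to $(\sigma_x,\tau_x)$.

\begin{lemma}
\label{lem:rigid}
Let the signals be pure, let $N>1$, and let the POVMs be as above. Suppose that the real span $\mathcal{S}$ of the signals contains no operator $g\otimes I$ or $I\otimes g$ with $g$ nonzero and traceless. Then $V<N$.
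\end{lemma}
\begin{IEEEproof}
Let $Q(a,b)$ be the squared Hilbert--Schmidt distance from $a\otimes b$ to $\mathcal{S}$. Its second derivative in $a$, along a traceless direction $g$, is $2Q(g,b)\ge0$. By hypothesis, this quadratic form in $g$ is positive definite at $b=I/d_2$. It is therefore uniformly positive definite for nearby $b$. The same holds with the arguments exchanged.

Choose a smooth function $\zeta(a,b)$ that equals $1$ at the root and is supported in a small neighbourhood of it, containing none of the pairs $(\sigma_x,\tau_x)$. For small enough $\eta>0$, the function $\Psi=Q+\eta\zeta$ is separately convex on pairs of unit-trace Hermitian operators. Hence $\EE\Psi(p_T,r_T)\ge\eta$ for every tree.

On the other hand, $f=1$ only at the pairs $(W_x,W'_x)$, and $\Psi$ vanishes there. By compactness there is a constant $K>0$ such that $\Psi\le\eta/2+K(1-f)$ for all probability vectors $p,r$. Thus $\EE f\le1-\eta/(2K)$ for every tree.
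\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:when}(b)]
Join two signals in the \emph{Relay's graph} if their Relay factors are not orthogonal. Define the Destination's graph in the same way.

Suppose the Relay's graph is disconnected. The Relay factors of its components span mutually orthogonal subspaces $\mathcal{H}_j$. Counting dimensions shows that the $j$th component is a basis of $\mathcal{H}_j\otimes\mathcal{H}^B$. The Relay can measure $j$ without disturbing the signal. The same applies to the Destination. Repeat such measurements within the components for as long as possible. There are two cases.

\emph{Every branch ends in a single signal.}
Then LOCC identifies the signal with certainty. Let $X$ be uniform and let $U^T$ list the outcomes. Given $U^t$, the average state of $B_1$ is maximally mixed on the Relay's current subspace. The dimension of that subspace falls from $d_1$ to $1$, and it changes only in the Relay's steps. So the odd terms of $\Rint$ sum to $\log d_1$, and likewise the even terms sum to $\log d_2$. By Lemma~\ref{lem:ach} in the Appendix and Theorem~\ref{thm:main}, $\Cfb=\log N$.

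\emph{Some branch ends in a set $\mathcal{T}$ of $N'\ge2$ signals.}
This set is a basis of a product subspace, and both its graphs are connected. Work within that subspace. If $g\otimes I$ lies in the span of $\mathcal{T}$, then every Relay factor is an eigenvector of $g$. Non-orthogonal eigenvectors have the same eigenvalue, so $g$ is a multiple of the identity. The same holds for $I\otimes g$. By Lemma~\ref{lem:rigid}, the channel restricted to $\mathcal{T}$ has $V'<N'$.

To bound $G_n$, group the words $x^n$ by the set of positions at which their letters lie in $\mathcal{T}$ and by their letters at the other positions. Inserting the fixed product states at those other positions, and restricting the rest to the subspace, leaves an operator tree for the restricted channel. Section~\ref{sec:converse} therefore gives
\[
G_n\le\sum_{j=0}^n\binom nj(N-N')^{n-j}(V')^j=(N-N'+V')^n .
\]
Lemma~\ref{lem:code} now gives $\Cfb<\log N$, and the case $n=1$ gives $P_1<1$.
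\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

We have shown that the feedback theorem of Cover and El Gamal fails for quantum relay channels with product outputs and classical feedback. The nonlocality of a product basis persists under arbitrary coding and any amount of classical discussion.

For every channel \eqref{eq:channel}, the better of direct transmission and decode-forward achieves $\Ccut/2$, because $I(X;BB_1)\le I(X;B)+I(X;B_1)$. By Theorem~\ref{thm:line}, the infimum of $\Cfb/\Ccut$ over these channels lies between $1/2$ and $3/4$. We do not know its value.

Our bound can exceed the cutset bound when the average output is far from maximally mixed. In particular, we have not settled the case of coherent states divided by a beamsplitter.

Quantum feedback behaves differently. If $R_0\ge\log N$, the Destination can return its output to the Relay, which decodes and forwards the whole message at rate $\Ccut$. Whether quantum feedback achieves the cutset bound at smaller link rates is left open.

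\appendix

\subsection{Interactive partial decode-forward}

\begin{lemma}
\label{lem:ach}
If $R_0\ge\log d_1$, then $\Cfb\ge\Rint$.
\end{lemma}

\textbf{Codebook construction}.
Fix $p(u^T,x)$. Choose each rate $R_t$ below the $t$th term in the definition of $\Rint$, or equal to zero if that term vanishes. For every choice of the first $t-1$ message indices, draw $2^{nR_t}$ words $u_t^n$ letter by letter from $p(u_t|u^{t-1})$. For every complete message, draw $x^n$ from $p(x|u^T)$.

\medskip
\textbf{Decoding}.
The Relay decodes the odd layers and sends their indices over the link. The Destination decodes the even layers and returns their indices by feedback. The exchange for layer $t$ of block $j$ takes place during block $j+t$. The link can carry this load, because
\[
\sum_{t\text{ odd}}R_t\le I(X;B_1)\le\log d_1\le R_0 .
\]
The $T$ extra blocks at the end cost an arbitrarily small fraction of the rate when there are many blocks.

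\medskip
\textbf{Error analysis}.
We use the following result from the appendix of \cite{SWV}. Suppose a superposition codebook is drawn from $p(x_1)p(u|x_1)p(x|u,x_1)$. A receiver that holds $B_1^n$ and knows $x_1^n$ can decode the index of $u^n$, with expected error tending to zero, at any rate below $I(U;B_1|X_1)$.

Apply this to layer $t$, with $U^{t-1}$ in place of $X_1$ and with the output of the appropriate receiver. Each layer is then decodable from the undisturbed output, given the earlier indices. By the gentle measurement lemma \cite{Winter}, a measurement with expected error $\epsilon$ can be performed while changing the state by at most $O(\sqrt\epsilon)$ in expected trace distance. The numbers of layers and blocks are fixed as $n\to\infty$, so the total error vanishes for some sequence of codebooks. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:when}(a)}

The input distribution in the hypothesis gives $I(X;BB_1)=\log N$ and $I(X;B)=\log d_2$. Hence $\Ccut=\log N$. Lemma~\ref{lem:ach} and Theorem~\ref{thm:main} give
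\[
\Rint\le\Cfb\le\log V\le\log N .
\]
It remains to show that $V=N$ implies $\Rint=\log N$, for informationally complete POVMs.

Take a tree with $\EE f(p_T,r_T)\ge1-\delta$. Let $U^T$ be the random path of Section~\ref{sec:prelim}, and let $X$ be the maximizing letter at its leaf. Let $a_t$ be the Hermitian operator corresponding to $p_t$, and put $\hat a_t=\EE[\sigma_X|U^t]$.

We have $\|p-W\|_1^2\le4(1-F(p,W))$ for probability vectors. The martingale $e_t=\hat a_t-a_t$ therefore satisfies $\EE\|e_T\|_2^2\le K\delta$, where $K$ depends only on the POVM. Its increments are orthogonal, and $a_t$ does not move at even steps. Consequently,
\begin{equation}
\|\hat a_0-I/d_1\|_2^2+\sum_{t\text{ even}}\EE\|\hat a_t-\hat a_{t-1}\|_2^2\le K\delta .
\label{eq:small}
\end{equation}

The quantities
\[
I(U_t;B_1|U^{t-1})=\EE[H(\hat a_{t-1})-H(\hat a_t)]
\]
sum to $H(\hat a_0)$, because $\hat a_T=\sigma_X$ is pure. We show that the even steps contribute little to this sum. For small $\eta>0$, write $-s\ln s=g_1(s)+g_2(s)$, where $g_1(s)=-(s+\eta)\ln(s+\eta)$.

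The function $g_2$ is concave and is uniformly $O(\eta\ln\frac1\eta)$ on $[0,1]$. The expected decreases of $\Tr g_2(\hat a_t)$ are thus nonnegative, and their total is $O(\eta\ln\frac1\eta)$.

The expected decrease of $\Tr g_1(\hat a_t)$ at step $t$ is
\[
\EE D(\hat a_t+\eta I\,\|\,\hat a_{t-1}+\eta I)\le\frac1\eta\,\EE\|\hat a_t-\hat a_{t-1}\|_2^2 .
\]
Here $D$ is the relative entropy in nats. We used the bound $D(A\|A')\le\Tr[(A-A')^2(A')^{-1}]$ for positive definite operators of equal trace.

By \eqref{eq:small}, the even steps contribute $O(\delta/\eta+\eta\ln\frac1\eta)$, uniformly in $T$. Choose $\eta=\sqrt\delta$ and let $\delta\to0$. Then $H(\hat a_0)\to\log d_1$, so the odd terms of $\Rint$ sum to $\log d_1-o(1)$. By symmetry, its even terms sum to $\log d_2-o(1)$. Hence $\Rint=\log N$. \hfill$\blacksquare$

\end{document}
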